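# Consensus in second-order multi-agent systems with non-periodic sampled-data exchange over directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the PD-type protocol of Zareh et al. for double integrators that know their own state continuously and receive the states of their neighbors at common, non-periodic instants. The inter-sampling intervals vary arbitrarily in $[\underline\tau,\bar\tau]$, with $\underline\tau>0$. For all positive gains, one explicit scalar inequality is shown to be necessary and sufficient for the protocol to reach exponential consensus to a fixed point on all directed graphs with a spanning tree. Gains that satisfy it exist if and only if $\bar\tau<2\underline\tau$. For gains with $k_d^2\ge4k_p$ the inequality never holds. In that case a lower bound on the intervals, with no upper bound, gives consensus on any graph whose nontrivial eigenvalues lie in the open unit disc. This bound is the best possible in terms of a single spectral index of the graph.

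## I. Introduction

Rendezvous of mobile robots is a standard application of consensus in multi-agent systems (MAS). A robot can measure its own position and velocity almost continuously, but it hears from other robots only at irregular instants. The links may work in one direction only, and the network is often unknown when the gains are chosen.

Zareh et al. [1] proposed a PD-type protocol for agents with continuous local sensing and sampled communication. Their main theorem concerns a known connected undirected graph and intervals bounded by $\bar\tau$. It gives a sufficient condition for consensus, made of two linear matrix inequalities (LMIs) per nontrivial eigenvalue. The sequel [2] needs only a bound on the second largest eigenvalue, but it is again a sufficient condition for undirected graphs. Sevim and Goren-Sumer [3] designed fully sampled controllers for non-uniform sampling and symmetric switching graphs with known spectral bounds.

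Directed graphs are harder. With continuous communication, Yu et al. [4] gave the exact condition on the gains, and Tegling et al. [5] showed that any fixed gains fail on long directed cycles. Cepeda-Gomez and Olgac [6] treated the PD protocol on a given directed graph with constant delays. For a position-based protocol with a constant period, Yu et al. [7] found that complex eigenvalues exclude both very short and very long periods. Epp et al. [8] obtained a sufficient, graph-dependent lower bound on the intervals for agents that track held references. Other controller structures can handle directed graphs with irregular communication; see Abdessameud et al. [9].

In this paper we keep the protocol of [1] and allow any directed graph with a spanning tree. The intervals lie in $[\underline\tau,\bar\tau]$ with $\underline\tau>0$. The results are expressed through one elementary function $\Phi$ of the interval length.

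- Consensus to a fixed point holds on all such graphs, for all admissible sampling sequences, if and only if $\Phi\le1$ on $[\underline\tau,\bar\tau]$. No spectral information is needed, which addresses the first open direction listed in [1].
- Suitable gains exist exactly when $\bar\tau<2\underline\tau$. Sampling therefore achieves something that the same protocol cannot achieve with continuous communication.
- If $k_d^2\ge4k_p$, consensus holds with unbounded intervals whenever $\Phi(\underline\tau)$ is smaller than a spectral index of the graph. The constant $\Phi(\underline\tau)$ cannot be lowered.

These conditions are exact for classes of graphs. For a single graph they are only sufficient, and they do not replace the LMIs of [1] on a given undirected graph with very short intervals. Under the sampling assumption of [1] they apply for every $\bar\tau$, with suitable gains, if the agents discard samples that arrive too early (Corollary 11).

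Section II fixes the notation and Section III states the problem. Section IV contains the analysis and the main theorems. Section V gives two examples and Section VI concludes.

## II. Notation and Preliminaries

A network of $n\ge2$ agents is described by a row-stochastic matrix $W$, where $w_{ij}>0$ means that agent $i$ receives data from agent $j$. Self loops are allowed. The weights of [1], equal to the inverse of the number of neighbors, are a special case. We call $W$ *rooted* if its graph has a directed spanning tree. The following fact is standard [10].

**Lemma 1.** If $W$ is rooted, then $\lambda_1=1$ is an algebraically simple eigenvalue with eigenvector $\vec1$, and the other eigenvalues satisfy $|\lambda_i|\le1$.

We set $\mu_i=1-\lambda_i$ and define
$$R(W)=\min_{i\ge2}\frac{2\operatorname{Re}\mu_i}{|\mu_i|^2}.$$
Since $2\operatorname{Re}\mu_i-|\mu_i|^2=1-|\lambda_i|^2$, we have $R(W)\ge1$. The inequality is strict exactly when $|\lambda_i|<1$ for all $i\ge2$.

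We write $|\cdot|$ for the Euclidean norm and $\langle u,v\rangle=\operatorname{Re}(u^*v)$. The letters $C$ and $\varepsilon$ denote positive constants that depend only on the gains and on the range of the sampling intervals.

## III. Problem Statement

Let $x,v\in\mathbb R^n$ collect the positions and velocities, and let $k_p,k_d>0$. For $t\in[t_k,t_{k+1})$ the protocol is
$$\dot x=v,\qquad \dot v=k_p\big(Wx(t_k)-x\big)+k_d\big(Wv(t_k)-v\big).\tag{1}$$
We take $t_0=0$. A sampling sequence is *admissible* if every $T_k=t_{k+1}-t_k$ belongs to $\mathcal T=[\underline\tau,\bar\tau]$, where $\underline\tau>0$. We allow $\bar\tau=\infty$, meaning $\mathcal T=[\underline\tau,\infty)$.

The MAS reaches *uniform consensus* with rate $\alpha>0$ if there is a constant $K$ with the following property. For every admissible sequence and every initial state there is $\gamma\in\mathbb R$ such that
$$|x(t)-\gamma\vec1|+|v(t)|\le Ke^{-\alpha k}\big(|x(0)|+|v(0)|\big),\qquad t\in[t_k,t_{k+1}].$$
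For finite $\bar\tau$ this is exponential convergence in time, with rate at least $\alpha/\bar\tau$.

Let $h$ solve $h''+k_dh'+k_ph=0$ with $h(0)=0$ and $h'(0)=1$, and let $c(T)=k_p\int_0^Th$. We define
$$\Phi(T)=1-h'(T)+\frac{k_ph(T)^2}{c(T)}+\frac{2k_ph(T)^2}{c(T)^2},\qquad \Phi^*=\sup_{T\in\mathcal T}\Phi(T).\tag{2}$$
Our goal is to characterize uniform consensus in terms of $\Phi^*$.

In the proofs we rescale time by $\sqrt{k_p}$. The gains become $1$ and $d=k_d/\sqrt{k_p}$, and the value of $\Phi$ at corresponding intervals is unchanged.

## IV. Convergence properties

We first reduce (1) to a recursion and study its modes. We then return to the network.

### A. Stability analysis

Put
$$g=1-c,\qquad \kappa=h/c,\qquad Q(\kappa)=1+d\kappa+\kappa^2,\qquad \psi=cQ(\kappa).$$
The equation for $h$ gives $g=h'+dh$ and $(g^2+h^2)'=-2dh^2$. Hence $c>0$ and $|h|<1$ for $T>0$, and $\bar g=\sup_{\mathcal T}|g|<1$. Direct computation gives
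$$\psi=1-h'+h\kappa,\qquad \Phi=\psi+2\kappa^2,\qquad h^2+gh'=e^{-dT},\tag{3}$$
$$c\kappa'=1-\psi,\qquad \psi'=d+2\kappa-(d+\kappa)\psi.\tag{4}$$
Also $\psi>0$, because $Q>0$ when $d<2$ and $h>0$ when $d\ge2$.

Let $u=x+dv$. A subscript $k$ denotes the value of a state at $t_k$, or of a coefficient at $T_k$. Between samples $\ddot v+d\dot v+v=0$, and the acceleration just after $t_k$ is $a_k=(W-I)u_k$. An interval of length $T$ therefore maps $(u,v)$ to
$$u^+=u+hv+(c+dh)a,\qquad v^+=gv+ha.\tag{5}$$
The *mode* associated with an eigenvalue $\lambda=1-\mu$ is (5) with $u,v\in\mathbb C$ and $a=-\mu u$.

**Lemma 2.** In the mode $\mu=0$, $v_k$ tends to zero and $u_k$ tends to a limit, both with error at most $C\bar g^{\,k}|v_0|$.

*Proof:* Here $v_{k+1}=g_kv_k$ and $u_{k+1}=u_k+h_kv_k$. □

Some restriction on short intervals is needed for this conclusion. Since $g(T)=1-T^2/2+O(T^3)$, the intervals $T_k=\tau/(k+1)$ with small $\tau$ give $t_k\to\infty$ and $\prod g_k>0$. The common velocity then does not vanish. Thus the convergence to a fixed point stated in [1] also needs an additional hypothesis, such as $\underline\tau>0$.

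The next two lemmas describe $\Phi$.

**Lemma 3.** Let $T_h\le\infty$ be the first positive zero of $h$. On $(0,T_h)$ we have $\psi>1$, and $\kappa$, $\psi$ and $\Phi$ are strictly decreasing. If $d\ge2$, then $T_h=\infty$ and $\Phi$ decreases from $\infty$ to $1$.

*Proof:* The function $\psi$ is analytic at $0$, and $Z=ce^{dT}$ vanishes there. By (4),
$$\big(Z(\psi-1)\big)'=Z\kappa,\qquad \big(Z(2-\psi)\big)'=Zd,\qquad (Z\psi')'=Z(2-\psi)\kappa'.$$
The first two identities give $1<\psi<2$. Then $\kappa'<0$ by (4), and the third identity gives $\psi'<0$. Finally, $\kappa\sim2/T$ as $T\to0$, while $\kappa\to0$ and $\psi\to1$ as $T\to\infty$. □

We call *window* a connected component of $\{T>0:\Phi(T)\le1\}$. For $d<2$ let $\omega=\sqrt{1-d^2/4}$ and $\phi=\arccos(d/2)$, so that
$$h=\omega^{-1}e^{-dT/2}\sin\omega T,\qquad h'=\omega^{-1}e^{-dT/2}\sin(\phi-\omega T).\tag{6}$$

**Lemma 4.** Windows exist only for $d<2$. In that case each of the intervals
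$$(2m-1)\pi+\phi<\omega T<2m\pi+\phi,\qquad m=1,2,\dots,\tag{7}$$
contains exactly one window $[T^-,T^+]$, and there are no others. The numbers $p=-\kappa(T^-)$, $q=\kappa(T^+)$ and $\xi=dp$ satisfy
$$0<q<p,\qquad \xi\le\tfrac15,\qquad 2p^2+2\xi\le1,\qquad \xi-3p^2\le0.09.\tag{8}$$
For $T$ in the window, the point $P(T)=(c(T),h(T))$ can be written as
$$P(T)=\theta^-P(T^-)+\theta^+P(T^+),\qquad \theta^\pm\ge0,\quad \theta^-+\theta^+\le1.\tag{9}$$
Both weights are continuous in $T$ and positive in the interior of the window.

*Proof:* By (3),
$$1-\Phi=h'-(2+c)\kappa^2.\tag{10}$$
Since $h$ and $h'$ have no common zero, $h'>0$ on a window. Lemma 3 and (6) then show that $d<2$ and that a window is a compact subinterval of one of the intervals (7). There $T>\pi+1>4$, because $\phi\ge\sin\phi=\omega$. On (7) the function $h$ is monotone, and $|h|=e^{-dT/2}$ at the two ends. Hence $|h|\le e^{-2d}$ on (7).

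At an endpoint of a window $\Phi=1$, so (3) and (10) give
$$cQ(\kappa)=1-2\kappa^2,\qquad gQ(\kappa)=d\kappa+3\kappa^2,\qquad (2-c)\kappa^2=e^{-dT}.\tag{11}$$
Thus $\kappa\neq0$. Moreover $|\kappa|\le e^{-2d}$, by the last identity if $c\le1$ and by $|\kappa|\le|h|$ if $c>1$. In particular $d|\kappa|\le1/(2e)<1/5$. By (4), at an endpoint
$$\Phi'=\kappa\big(1+2d\kappa+2\kappa^2+8\kappa^2/c\big),$$
which has the sign of $\kappa$. Hence $T^-<T^+$ and $p,q>0$, so every window contains a zero of $h$. Each interval (7) contains exactly one zero of $h$, and $\Phi<1$ there by (10). This proves the first claim.

If $q\ge p$, the first identity in (11) gives $c(T^+)<c(T^-)$. The third then gives $e^{-dT^+}>e^{-dT^-}$, which is false. So $q<p$.

At $T^-$ we have $cp^2\le cQ(-p)=1-2p^2$. Therefore
$$4\xi\le4de^{-2d}\le1-e^{-4d}\le1-(2-c)p^2\le2(1-2p^2).$$
Also $\xi\le\frac p2\ln\frac1p\le\frac p2+\frac1{2e^2}$, so $\xi-3p^2\le\frac1{48}+\frac1{2e^2}<0.09$. This proves (8).

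On the window $\psi=\Phi-2\kappa^2<1$. By (4), $\kappa=h/c$ increases strictly from $-p$ to $q$, which gives the signs of $\theta^\pm$. Next, $c$ is a convex function of $h$ on the window, because its slope $h/h'$ has derivative $e^{-dT}/h'^2>0$ with respect to $T$. So $P(T)$ lies on or below the chord through $P(T^-)$ and $P(T^+)$. This chord crosses $h=0$ at a positive value of $c$, so the origin lies below it too. Hence $\theta^-+\theta^+\le1$. □

We now construct a Lyapunov function. We use a dissipation inequality [11] with a parameter-dependent quadratic form [12]. The parameter depends on future intervals, an idea that appears for switched systems in [13]. What is specific here is the choice of the parameter, which makes the resulting condition exact.

Given a function $S$ on an interval $J$, with $S(r)\ge r^2$, let
$$V_r(u,v)=|u|^2+2r\langle u,v\rangle+S(r)|v|^2\ge0.$$
Given $T$ and $s\in J$, put
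$$r=gs+h,\qquad y=c+dh+hs.\tag{12}$$
By (5), $u^++sv^+=u+rv+ya$. Hence, for a constant $R$, the quantity
$$F=V_r(u,v)-V_s(u^+,v^+)+y\big(2\langle u,a\rangle+R|a|^2\big)\tag{13}$$
does not depend on $u$:
$$F=(R-y)y|a|^2-2yr\langle a,v\rangle+\big(S(r)-r^2\big)|v|^2-\big(S(s)-s^2\big)|gv+ha|^2.\tag{14}$$
The coefficients are real, so it is enough to prove quadratic lower bounds on $F$ for real scalars $a$ and $v$.

**Lemma 5.** Assume $g\ge0$ on $[0,\bar\tau]$. Let $\bar\kappa=\kappa(\underline\tau)$ and $\beta=Q(\bar\kappa)/\bar\kappa^2$, and take
$$R=\Phi(\underline\tau),\qquad J=[0,\bar\kappa],\qquad S(r)=(1+\beta)r^2.$$
Then $R=\Phi^*$. For all $T\in\mathcal T$ and $s\in J$ we have $r\in J$, $y\ge c$ and $F\ge0$.

*Proof:* Since $(e^{dT}h)'=e^{dT}g$, we have $h>0$ on $(0,\bar\tau]$ and Lemma 3 applies. Thus $R=\Phi^*$, $0<\kappa\le\bar\kappa$, $r=gs+c\kappa\in J$ and $y\ge c$.

The Cauchy–Schwarz inequality gives $s^2(gv+ha)^2\le r(gsv^2+hs^2a^2)$. Therefore
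$$F\ge(R-y)ya^2-2yr\,av+\beta rh(v^2-s^2a^2).$$
We minimize over $v$ and use $y/h=1/\kappa+d+s\ge\beta s$. This gives
$$F\ge y(R-G)a^2,\qquad G=y+rs+\frac{yr}{\beta h}.$$
As $G$ increases with $s$, it suffices to prove $G\le R$ for $s=\bar\kappa$.

Put $\Delta=\bar\kappa-r=c(\bar\kappa-\kappa)\ge0$. Then $y=\psi+\kappa\Delta$, and
$$y+r\bar\kappa=\psi+\bar\kappa^2-\Delta(\bar\kappa-\kappa)\le\psi(\underline\tau)+\bar\kappa^2.$$
The inequality $\psi>1$ means $h'/h<\kappa$. Hence $r/h=1+\bar\kappa(d+h'/h)\le\beta\bar\kappa^2$. Since $y/h=\beta\bar\kappa+\Delta/(h\bar\kappa)$, we get
$$\frac{yr}{\beta h}=r\bar\kappa+\frac{r\Delta}{\beta h\bar\kappa}\le r\bar\kappa+\Delta\bar\kappa=\bar\kappa^2.$$
Adding the two bounds gives $G\le\psi(\underline\tau)+2\bar\kappa^2=R$. □

**Lemma 6.** Assume $\Phi^*\le1$ and take $R=1$. There are a compact interval $J$ and a continuous function $S(r)\ge r^2$ such that, for all $T\in\mathcal T$ and $s\in J$,
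$$r\in J,\qquad y\ge c/2,\qquad F\ge\varepsilon|v^+-v|^2.$$
If $\Phi^*<1$, then also $F\ge\varepsilon(|a|^2+|v|^2)$.

*Proof:* The set $\mathcal T$ lies in one window. Write $c^\pm$, $g^\pm$ and $P^\pm$ for the values at $T^\pm$, and put
$$\delta=p+q,\qquad \eta=\max\{0,-g^-\},\qquad s_*=-p-\eta\delta,\qquad J=[s_*,q].$$
By (11), $2q^2\le g^+<1$, and $\eta>0$ exactly when $\xi>3p^2$. Since $Q(-p)\ge4/5$, (8) and (11) show that
$$\eta>0\quad\Longrightarrow\quad p^2<\tfrac1{15},\qquad \eta<\tfrac18,\qquad g^+\le\xi+3p^2\le\tfrac25.\tag{15}$$

Let $\nu=d+2(q-p)$. The affine function $L(r)=1+2pq+\nu r$ agrees with $Q(r)+r^2$ at $-p$ and at $q$. Define the concave function
$$S(r)=L(r)-\frac{c^-}{p}\max\{0,-p-r\}.$$
The difference $S(r)-r^2$ is concave and is positive at $-p$ and $q$. If $\eta>0$, then $|s_*|\le5p/4$, and
$$S(s_*)-s_*^2\ge1-d|s_*|-s_*^2-2\eta(1+\eta)\ge1-\tfrac14-\tfrac5{48}-\tfrac9{32}>0.$$
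So $S(r)>r^2$ on $J$.

The number $r$ is affine in $P=(c,h)$. At the vertices $0$, $P^+$ and $P^-$ of the triangle (9) it equals $s$, $q+g^+(s-q)$ and $-p+g^-(s+p)$. All three belong to $J$, so $r\in J$ on the whole triangle.

Next, $y/c=1+d\kappa+\kappa s$. This is at least $1-\xi-p^2$ if $\kappa<0$, and at least $1-q|s_*|$ otherwise. Both numbers are at least $1/2$, by (8) and (15).

We bound $F$ by reduction to vertices, as in polytopic methods for aperiodic sampling [14]. Fix $a$ and $v$, and regard $F$ as a function $F(P,s)$. In (13), $S$ is concave, $V_s$ is a convex form, and $r$, $y$, $u^+$, $v^+$ are affine in $P$. Hence $F$ is concave in $P$. Since $F(0,s)=0$,
$$F(P,s)\ge\theta^-F(P^-,s)+\theta^+F(P^+,s).\tag{16}$$
By (13), $F$ is also concave in $s$ on each of the intervals $[s_*,-p]$ and $[-p,q]$, since $V_s$ is affine in $s$ there.

Appendix A examines $F(P^\pm,s)$ for $s\in\{s_*,-p,q\}$. The forms $F(P^-,-p)$ and $F(P^+,q)$ are positive multiples of $(ha-cv)^2$, with $(c,h)$ the corresponding vertex. All the others are positive definite in $(a,v)$.

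By concavity in $s$, we obtain $F\ge\varepsilon(ha-cv)^2$ at both vertices $P^\pm$, for every $s\in J$. Now $ha-cv=v^+-v$ is linear in $P$. So (16) and the convexity of the square give the first bound. In the same way $F(P^-,s)+F(P^+,s)\ge\varepsilon(a^2+v^2)$ on $J$. If $\Phi^*<1$, the weights $\theta^\pm$ are bounded away from zero on $\mathcal T$, and (16) gives the second bound. □

We can now treat the modes with $\mu\ne0$. Let
$$\Gamma(\mu)=2\operatorname{Re}\mu-\Phi^*|\mu|^2.$$

**Lemma 7.** Let $\mu\ne0$ and $|1-\mu|\le1$. Assume one of the following:

- (A) $g\ge0$ on $[0,\bar\tau]$ and $\Gamma(\mu)>0$;
- (B) $\Phi^*<1$;
- (C) $\Phi^*=1$.

Then there is $K_\mu$ such that the mode $z_k=(u_k,v_k)$ satisfies $|z_k|^2\le K_\mu e^{-k/K_\mu}|z_0|^2$ for every admissible sequence. In cases (A) and (B) one can take $K_\mu=C/\Gamma(\mu)$.

*Proof:* Take $R$, $J$ and $S$ from Lemma 5 in case (A), and from Lemma 6 otherwise. Fix a horizon $j$, choose any $r_j\in J$, and define $r_k=g_kr_{k+1}+h_k\in J$ backwards in time. Summing (13) with $s=r_{k+1}$ gives
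$$\sum_{k<j}\Big[F_k-y_k\big(2\langle u_k,a_k\rangle+R|a_k|^2\big)\Big]\le V_{r_0}(z_0)\le C|z_0|^2.\tag{17}$$
The summand equals $F_k+y_k(2\operatorname{Re}\mu-R|\mu|^2)|u_k|^2$. Both terms are nonnegative, and $y_k\ge(1-\bar g)/2$.

*Cases A and B.* The summand is at least $\varepsilon\Gamma(\mu)|u_k|^2$. In case A this holds because $R=\Phi^*$. In case B we have $F_k\ge\varepsilon|\mu|^2|u_k|^2$, so the summand is at least a constant times $2\operatorname{Re}\mu\,|u_k|^2$, and $2\operatorname{Re}\mu\ge\Gamma(\mu)>0$. Letting $j\to\infty$ gives $\sum|u_k|^2\le C|z_0|^2/\Gamma(\mu)$.

*Case C.* Now (17) gives $\sum|v_{k+1}-v_k|^2\le C|z_0|^2$. From (5),
$$u_{k+1}=u_k+\psi_ka_k-\kappa_k(v_{k+1}-v_k).\tag{18}$$
The numbers $\psi_k$ lie in a compact subset of $(0,1)$, and $|1-\psi_k\mu|^2\le1-\psi_k(1-\psi_k)|\mu|^2$. So (18) is a uniform contraction driven by a square-summable input. Hence $\sum|u_k|^2$ is at most $|z_0|^2$ times a constant that does not depend on the sequence.

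In all cases $|v_{k+1}|\le\bar g|v_k|+2|u_k|$. It follows that $\sum|z_k|^2\le K_\mu|z_0|^2$, and $K_\mu$ has the stated form in cases A and B because $\Gamma(\mu)\le4$. We conclude by the usual Datko-type argument. Shifted sequences are admissible, so the tails $\Sigma_k=\sum_{i\ge k}|z_i|^2$ satisfy $\Sigma_k\le K_\mu|z_k|^2$. Therefore $\Sigma_{k+1}\le(1-1/K_\mu)\Sigma_k$, which gives the claim. □

The converse uses long directed cycles, as [5] does in continuous time. Let $\Pi_n$ be the cyclic shift matrix.

**Lemma 8.** Let $1\le R<\Phi(T)$ and $W=I-(I-\Pi_n)/R$. Then $W$ is rooted and $R(W)=R$. For all large $n$, the MAS with constant period $T$ has solutions with unbounded disagreement.

*Proof:* The nonzero eigenvalues of $I-W$ are $(1-e^{2\pi\mathrm ij/n})/R$, and they all satisfy $2\operatorname{Re}\mu=R|\mu|^2$. Take $j=1$, so that $\mu\to0$ as $n\to\infty$. By (5), the eigenvalues $\zeta$ of this mode solve
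$$\big(\zeta-1+\mu(c+dh)\big)(\zeta-g)+\mu h^2=0.$$
At $\mu=0$ the root $\zeta=1$ is simple. Its expansion is
$$\zeta=1-\psi\mu-\psi\kappa^2\mu^2+O(|\mu|^3).$$
Since $\operatorname{Re}(\mu^2)=-|\mu|^2+O(|\mu|^4)$, we obtain
$$|\zeta|^2=1+\psi\big(\Phi(T)-R\big)|\mu|^2+O(|\mu|^3).$$
This exceeds $1$ for large $n$. The corresponding complex solution is orthogonal to $\vec1$, and its real part or its imaginary part is unbounded. □

### B. Consensus among agents

We can now state the two main results.

**Theorem 9.** Consider the MAS (1) with any $k_p,k_d>0$ and intervals in $\mathcal T=[\underline\tau,\bar\tau]$, $\underline\tau>0$. The following statements are equivalent.

1. Uniform consensus is reached for every $n$ and every rooted $W$.
2. On every directed cycle and for every constant period in $\mathcal T$, the differences between positions and between velocities tend to zero for all initial states.
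3. $\Phi(T)\le1$ for all $T\in\mathcal T$.

If $\Phi^*<1$, one can take the rate $\alpha=\varepsilon\min_{i\ge2}\Gamma(\mu_i)$, with $\varepsilon$ independent of the network.

*Proof:* Statement 1 clearly implies statement 2. Lemma 8 with $R=1$ shows that statement 2 implies statement 3.

Assume statement 3. By Lemma 1, $\mathbb C^n$ is the direct sum of the span of $\vec1$ and a $W$-invariant complement. By Lemma 2, the first component of $(u_k,v_k)$ converges geometrically to some $(\gamma\vec1,0)$.

On the complement we put $W$ in triangular form. Then (5) is a finite cascade of the modes $\mu_2,\dots,\mu_n$ with bounded couplings. By Lemma 7 and variation of constants, it decays uniformly at any rate smaller than $\min_i1/(2K_{\mu_i})$. This also gives the stated rate. The rate of Lemma 2 is absorbed in $\varepsilon$ because $\Gamma\le4$.

Finally, (5) with $T=t-t_k$ gives the state between samples. Its coefficients are bounded and it leaves $(\gamma\vec1,0)$ fixed. Since $x=u-dv$, uniform consensus follows. □

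By Lemma 3, the condition of Theorem 9 never holds when $k_d^2\ge4k_p$. The next theorem covers those gains.

**Theorem 10.** Assume $c\le1$ on $[0,\bar\tau]$. This holds for every $\bar\tau\le\infty$ if $k_d^2\ge4k_p$. Then the MAS (1) reaches uniform consensus for every rooted $W$ such that
$$R(W)>\Phi(\underline\tau),\tag{19}$$
with rate $\alpha=\varepsilon\min_{i\ge2}\Gamma(\mu_i)$. Conversely, for every $R\in[1,\Phi(\underline\tau))$ there is a rooted $W$ with $R(W)=R$ for which consensus fails.

*Proof:* If $d\ge2$, then $g(T)=\int_T^\infty h>0$, so $c\le1$ everywhere. By Lemma 5, $\Phi^*=\Phi(\underline\tau)$. Hence (19) says that $\Gamma(\mu_i)>0$ for all $i\ge2$. We apply case (A) of Lemma 7 and argue as in Theorem 9. The converse is Lemma 8 with $T=\underline\tau$. □

In particular, let $k_d^2\ge4k_p$ and $|\lambda_i|<1$ for $i\ge2$. By Lemma 3, condition (19) reads $\underline\tau>\Phi^{-1}(R(W))$, and no upper bound on the intervals is needed.

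Theorem 9 also settles the choice of the gains for an unknown network.

**Corollary 11.**

1. Gains that give uniform consensus for all rooted $W$ exist if and only if $\bar\tau<2\underline\tau$.
2. Suppose only that $0<T_k\le\bar\tau<\infty$ and $t_k\to\infty$, as in [1]. Let the agents ignore every exchange that occurs less than $2\bar\tau$ after the last accepted one. Then there are gains, depending only on $\bar\tau$, for which $x\to\gamma\vec1$ and $v\to0$ exponentially for every rooted $W$.

*Proof:* The ratio of the endpoints of each interval (7) is less than $2$. This proves necessity in statement 1.

If $\bar\tau<2\underline\tau$, some multiple $\Theta$ of $\mathcal T$ is a compact subset of $(\pi,2\pi)$. For each $d<2$ choose $k_p$ so that $\omega\sqrt{k_p}\,\mathcal T=\Theta$, and let $d\to2$. Then $\omega$ and $\phi$ tend to zero. The amplitude $\Lambda=\omega^{-1}e^{-d\vartheta/(2\omega)}$ in (6) tends to zero uniformly for $\vartheta\in\Theta$. Thus $c\to1$ and $|h|\le\Lambda$, while $h'/\Lambda=\sin(\phi-\vartheta)$ is eventually bounded below by a positive constant. By (10), $\Phi^*<1$ for $d$ close to $2$.

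In statement 2 the intervals between accepted exchanges lie in $[2\bar\tau,3\bar\tau]$, so statement 1 applies. □

The same condition allows the graph to change, provided the weights are balanced.

**Corollary 12.** Let $\Phi^*\le1$, and let (1) use a doubly stochastic matrix $W_k$ on $[t_k,t_{k+1})$. Assume that the nonzero entries have a common positive lower bound. Assume also that, for some $l$, the union of any $l$ consecutive graphs is strongly connected. Then uniform consensus is reached.

*Proof:* The averages obey Lemma 2. On $\vec1^\perp$ we have $2\langle u_k,a_k\rangle+|a_k|^2=|W_ku_k|^2-|u_k|^2\le0$, so (17) bounds $\sum|v_{k+1}-v_k|^2$.

The homogeneous part of (18) has matrices $(1-\psi_k)I+\psi_kW_k$. They are doubly stochastic, have positive diagonals, have nonzero entries bounded below, and satisfy the same connectivity assumption. By [15], products of such matrices contract $\vec1^\perp$ at a uniform geometric rate. The rest is as in case C of Lemma 7 and in Theorem 9. □

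## V. Numerical examples

The values below come from evaluating the formulas above. They are not used in the proofs.

Take first $k_p=k_d=1$. With continuous communication, the criterion of [4] for a directed cycle reads $2k_d^2>k_p\cot^2(\pi/n)$, which fails for $n\ge6$. With sampling, $\Phi(5.2)\approx0.9927$ and $\Phi(8.4)\approx0.9997$, and both points lie in the first interval (7). By Lemma 4 and Theorem 9, any sequence with $5.2\le T_k\le8.4$ gives consensus on every rooted graph. By scaling, $k_d=2.7/\bar\tau$ and $k_p=k_d^2$ are valid gains in statement 2 of Corollary 11.

Take next the six-agent example of [1], with $k_p=1$ and $k_d=2$, which is analyzed there for $T_k\le1$. The smallest eigenvalue of $W$ is $-\cos(\pi/7)$. For the period $T=2$, the matrix $M$ of this mode has $\det(I+M)\approx-0.083$, so it has an eigenvalue below $-1$. No condition of the form $T_k\le\bar\tau$ can therefore reach $\bar\tau=2$. However, $R(W)\approx1.052$ and $\Phi(4.5)\approx1.047$. By Theorem 10, every sequence with $T_k\ge4.5$ gives consensus.

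## VI. Conclusions and future work

For synchronous sampling with intervals in $[\underline\tau,\bar\tau]$, $\underline\tau>0$, we have determined exactly when the PD protocol of [1] reaches consensus on all directed graphs with a spanning tree. For this class, arbitrary variation of the intervals is no more harmful than the worst constant period. For $k_d^2\ge4k_p$ we have found the best lower bound on the intervals in terms of $R(W)$.

Three questions are left open:

- the exact condition for a single given directed graph;
- sampling sequences that move between different windows, as may happen when an exchange is lost;
- directed networks whose agents do not sample simultaneously.

## Appendix A

We verify the claims on $F(P^\pm,s)$ used in Lemma 6. Fix an endpoint of the window, so that $\kappa\in\{-p,q\}$. Write $s=\kappa+\sigma$ and $v=\kappa a+w$. Then
$$r=\kappa+g\sigma,\qquad v^+=\kappa a+gw,\qquad ha-cv=-cw.$$
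Let $F_L$ be (14) with $R=1$ and with $L$ in place of $S$. Expanding with the help of (11) gives
$$F_L/c=D_0w^2-\sigma\big[\kappa Na^2+2\ell\,aw-g(\nu-2\kappa)w^2\big],\tag{20}$$
where
$$D_0=1+2d\kappa+4\kappa^2,\qquad N=1+3d\kappa+4\kappa^2-2pq,\qquad \ell=d\kappa+4\kappa^2=\kappa^2+gQ(\kappa).$$
We have $F=F_L$ whenever $r,s\ge-p$. For $s=\kappa$ this gives $F=cD_0w^2$ with $D_0>0$, as claimed. It remains to prove positive definiteness for the other pairs.

### Case 1: $g\ge0$ and $\{\kappa,s\}=\{-p,q\}$

Here $F=F_L$, $-\sigma\kappa=\delta|\kappa|$ and $\ell>0$. We have $N=\ell+A$, and the coefficient of $w^2$ in (20) is $\ell+B$, where
$$A=1+2d\kappa-2pq,\qquad B=1+cd\kappa+g(ds+2s^2+2pq).$$
By (8), $A\ge0$ and $B\ge1-\xi>0$. So both diagonal coefficients of (20) are positive. Since $\delta\ell/|\kappa|=\ell-ds+4pq$, the determinant equals $\delta|\kappa|(\ell E+AB)$, with
$$E=A+B+ds-4pq=2+(2+c)d\kappa+(1+g)ds-6pq+2g(s^2+pq).$$
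It suffices to show that $E>0$.

At $T^+$ we have $\kappa=q$ and $s=-p$. Using $2\xi\le1-2p^2$ and $2q^2\le g\le1$,
$$E\ge1+2p^2-6pq+4p^2q^2=(1-2pq)^2+2p(p-q)>0.$$

At $T^-$ we have $\kappa=-p$ and $s=q$. Using $3\xi\le\frac32-3p^2$,
$$E\ge\tfrac12+3p^2-6pq+2g(q^2+pq).$$
For fixed $g\in[0,1]$ the right side is nonincreasing in $q\in[0,p]$. Also $c\le\frac54(1-2p^2)$ by (11). Hence
$$E\ge\tfrac12+p^2-4cp^2\ge\tfrac12-4p^2+10p^4>0.$$

If $\eta=0$, all pairs have been treated. From now on $\eta>0$, so (15) holds. Three pairs remain.

### Case 2: $T=T^+$ and $s=s_*$

Here $\sigma=-(1+\eta)\delta$, so $|\sigma|\le9p/4$. Since $g^+(1+\eta)<1$, we have $r\ge-p$. Together with $S(s)\le L(s)$, this gives $F\ge F_L$.

In (20) the coefficient of $a^2$ is $|\sigma|qN$, with $N\ge1-2p^2\ge13/15$. The coefficient of $w^2$ is
$$D=D_0-|\sigma|g(d-2p)\ge1-\tfrac94\cdot\tfrac25\,\xi\ge0.82.$$
The determinant is $|\sigma|q\,(ND-|\sigma|\ell^2/q)$. It is positive because
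$$|\sigma|\ell^2/q\le\tfrac94(\xi+4p^2)^2\le0.49<ND.$$

### Case 3: $T=T^-$ and $s\in\{q,s_*\}$

Put $b=pa$ and $\chi=\delta/p\le2$. Then $v=w-b$, $v^+=-(b+\eta w)$ and $S(s_*)=L(s_*)-c\eta\chi$. Formula (20) becomes
$$F_L/c=D_0w^2+\frac\sigma pH,\qquad H=Nb^2-2\ell\,bw-\eta(\xi+2pq)w^2.$$
From $q<p$, $\xi\le1/5$ and $0<\xi-3p^2\le0.09$ we obtain
$$D_0\ge0.74,\qquad 0.47\le N\le1-\tfrac53\xi,\qquad |\ell|\le0.09,\qquad \xi+2pq\le\tfrac13.$$

If $s=q$, then $r=s_*$ and
$$F/c=D_0w^2+\chi\big[H-\eta(w-b)^2\big].$$
The coefficient of $b^2$ is at least $0.34\chi$, and that of $w^2$ is at least $0.4$. The coefficient of $2bw$ has modulus at most $0.22\chi$. Since $0.34\cdot0.4>2\cdot0.22^2$, the form is positive definite.

If $s=s_*$, then $r=-p+\eta^2\delta\ge-p$ and
$$F/c=D_0w^2+\eta\chi\big[(b+\eta w)^2-H\big].$$
The coefficient of $b^2$ is at least $\frac53\xi\eta\chi$, and that of $w^2$ is at least $0.74$. The coefficient of $2bw$ is $\eta\chi(\eta+\ell)$, where $\eta+\ell=p^2+\eta(\xi-p^2)\in[0,\xi]$. Since $\frac53\cdot0.74>\eta\chi\xi$, this form is positive definite as well. □
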